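# Full Throughput in Urban Air Mobility Networks with a Bounded Number of Flight Times per Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the slot model of Urban Air Mobility (UAM), an aircraft cannot wait once airborne, and conflicts between routes can leave most of the airspace capacity unusable. We ask how many different flight times each link must offer, as separated parallel lanes, for this loss to disappear. We show that in every network it suffices to have a number that depends only on the ratio of the vertipad separation to the airborne separation. It is an absolute constant when vertipads are not a bottleneck. Given these lanes, a sufficiently large finite fleet, and batteries that cover the longest lanes, a policy called LaneSync stabilizes every demand strictly inside the linear capacity bound, rebalancing included. Our constant is very large, so the result is structural rather than a design proposal. We also prove two limits. In one network, a single lane per link loses at least a tenth of the capacity for every choice of link lengths. For prescribed link lengths, the extra length of our lanes has the optimal worst-case order in the number of routes through a node.

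## I. Introduction

Urban Air Mobility (UAM) is expected to carry on-demand traffic through corridors that cross and merge. Electric aircraft have little energy to spare, so it is attractive to resolve every conflict before takeoff. Pooladsanj, Savla, and Ioannou [1] call such policies *safe-by-construction*. For large fleets and under a symmetry assumption, they give one that maximizes throughput, called VertiSync; see also [2]. The purpose of this paper is to determine how much choice a network must offer for a safe-by-construction policy to use all of its capacity.

In [1], each link has a single flight time, so a takeoff time fixes an entire trajectory. This makes the problem a relative of direct packet routing [3] and of scheduling with propagation delays [4], [5]. The throughput region then depends delicately on the link lengths, and it can be an arbitrarily small fraction of what the nodes could handle.

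Earlier work suggests two remedies. The first is to exploit favorable travel times, as in interference alignment [6] and rhythmic traffic control [7]. The second is to allow a choice of travel times on each link. The theorem of Leighton, Maggs, and Rao [8], [9] shows that a bounded choice recovers a constant fraction of capacity. In the analogous problem of limited wavelength conversion, a bounded choice gives the full load on special topologies such as rings [10], and a constant fraction on general ones [11]. To our knowledge, two questions have not been addressed. First, can well-chosen link lengths alone always give full capacity? Second, if they cannot, must the number of choices per link grow with the network, or as the demand approaches capacity?

We answer both questions negatively. The contributions are as follows:

1. A set of lanes, and a policy called LaneSync, that attain the linear capacity bound in every network, given enough aircraft and battery range (Theorem 1). The number of lanes per link depends only on the separation ratio. The policy needs neither a symmetry assumption nor knowledge of the demand.
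2. A network in which one lane per link gives at most $9/10$ of the capacity, whatever the link lengths (Theorem 2).
3. Networks with unit link lengths and at most $\Delta$ routes per node in which full capacity requires some lane to add more than $(\Delta-1)/8$ steps (Theorem 3). For a fixed separation ratio, our lanes add $O(\Delta)$ steps.

By the last result, a bounded number of *consecutive* flight times cannot suffice. Our lane lengths use three different scales, which makes time behave like a three-dimensional grid.

The proof combines two known methods. One is the multiscale use of the local lemma in [8], in Rothvoss's form [9]. From [9] we take the level-by-level conditioning and the dyadic assignment of links to levels. The other is Laczkovich's criterion for matching points to a grid with bounded displacement [12], expressed through bounded flows as in [13]. The advantage of three dimensions is familiar from random matching [14], and multiscale progressions of delays appear in [6].

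Section II gives the model. Section III presents the policy, its throughput, and the two limits. Section IV works through an example, and Section V concludes. The proofs are in the appendices.

## II. Problem Formulation

### A. UAM Network Structure

We use the slot model of [1]. One time step is the airborne separation $\tau_c$. The network is a finite directed graph in which each vertiport $v$ has a takeoff node, a landing node, and $N_v\ge1$ vertipads. All other nodes are intermediate points.

Each origin–destination pair $p$ has one *route*, a simple path from a takeoff node to a landing node through intermediate points. Every vertiport can be reached from every other by a sequence of routes. Link $e$ has a positive integer *base length* $\ell_e$. We let

- $\Delta$ be the largest number of routes through one node,
- $L$ be the largest number of links on a route, and
- $\overline T$ be the largest total base length of a route.

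We extend [1] in one respect. A link may consist of several parallel *lanes*, which are safely separated except at the link's end nodes. Each lane has a positive integer length and is flown in exactly that many steps. The model of [1] has one lane per link.

### B. Operational Constraints

A *flight* consists of a route, a takeoff step, and one lane on each link of the route. All of these are fixed before takeoff, and the aircraft never waits in the air. Let the integer $k_\tau=\tau/\tau_c$ be the ratio of the vertipad separation to the airborne separation. Every policy must satisfy the following constraints.

- **(C1) Airborne separation.** At most one aircraft passes each node in each step. This also separates aircraft within a lane.
- **(C2) Vertipads.** In any $k_\tau$ consecutive steps, vertiport $v$ has at most $N_v$ takeoffs and at most $N_v$ landings. No takeoff occurs there if $N_v$ landings occurred in the preceding $k_\tau-1$ steps.
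- **(C3) Aircraft.** Each flight uses an aircraft that is ready at its origin.

We assume that a charged battery covers any flight, that an aircraft is recharged and ready within $T_r$ steps of landing, and that parking is unlimited.

If $N_v\ge k_\tau$ at every vertiport, as in the case study of [1], then (C1) implies (C2), and we set $k=1$. Otherwise we set $k=k_\tau$. The *capacity* of node $u$ is $\beta_u=\min\{1,N_v/k_\tau\}$ if $u$ belongs to vertiport $v$, and $\beta_u=1$ otherwise.

Call step $t$ *admissible* at $u$ if $(t\bmod k)<\beta_uk$. A schedule that satisfies (C1) and uses only admissible steps also satisfies (C2). Indeed, if $N_v<k_\tau$, every window of $k_\tau$ steps contains exactly $N_v$ admissible steps.

### C. Demand and Performance Metric

Trip requests for the pairs $p$ arrive as independent Bernoulli processes with rates $\lambda_p$. A flight serves one request of its pair or flies empty. Let $Q_p(t)$ be the number of waiting requests. Following [1], the network is *under-saturated* if $\limsup_t\mathbb E\,Q_p(t)<\infty$ for all $p$.

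A vector $x=(x_p)$ is *balanced* if its total into each vertiport equals its total out. Define

$$
\gamma(\lambda)=\min\Big\{\max_u\frac1{\beta_u}\sum_{p\ni u}x_p\;:\;x\ge\lambda,\ x\text{ balanced}\Big\}.\tag{1}
$$

This is the value of a linear program. It is finite, monotone, subadditive, and positively homogeneous, and $\gamma(\lambda)\ge\max_p\lambda_p$.

For any lanes and any finite fleet, under-saturation requires the *capacity bound* $\gamma(\lambda)\le1$. To see this, take a limit point $x$ of the expected takeoff rates. Bounded queues give $x\ge\lambda$, the finite fleet makes $x$ balanced, and (C1)–(C2) bound its load at $u$ by $\beta_u$.

## III. Network-Wide Scheduling

### A. LaneSync Policy

Let $M=2^J$ be the least power of two with $J\ge1$ and $M^2\ge\Delta$. Put

$$
R=2^{26}k,\qquad r=4R+1,\qquad \varphi(a)=a_1+Ma_2+M^2a_3\quad(a\in\mathbb Z^3).
$$

Give each link $e$ one lane of each of the lengths

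$$
\ell_e+\varphi(a),\qquad a\in\{0,1,\dots,2r\}^3.\tag{2}
$$

There are at most $2^{88}k^3$ lanes per link. Since $M^2\le4\Delta$, each exceeds the base length by $O(k\Delta)$ steps. We also set

$$
\sigma=\varphi(1,1,1)\le2M^2,\qquad B=\overline T+T_r+4M^3+(L+2)r\sigma .
$$

Like VertiSync and the batch policies of [15], our policy serves in each cycle the requests present at its start.

**Definition 1 (LaneSync Policy).** At the start of a cycle with queue vector $Q$, the planner does the following. Times are counted from the start of the cycle, except that admissibility refers to the global clock.

1. Find an optimal $x$ in (1) for $\gamma(Q)$. Round it to a balanced integer vector $n$ with $\lfloor x_p\rfloor\le n_p\le\lceil x_p\rceil$, which is possible by the integrality of circulations. Set $C=\lceil\gamma(Q)\rceil+k\Delta$. Then
$$
n\ge Q,\qquad \sum_{p\ni u}n_p\le\beta_uC\quad\text{for every node }u.\tag{3}
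$$
2. Create $n_p$ flights on route $p$, with *nominal times* $t_f=\lfloor hC/n_p\rfloor$ for $0\le h<n_p$. Of these, $Q_p$ carry passengers.
3. Number the nodes of each route $i=0,1,\dots$, and let $\ell_p(i)$ be the base length of $p$ up to node $i$. Choose offsets $X_f(i)\in\mathbb Z^3$ by Lemma 1 of Appendix I. The *target* of flight $f$ at its node $i$ is
$$
y_f(i)=t_f+\ell_p(i)+(i+1)r\sigma+\varphi(X_f(i)).\tag{4}
$$
4. At each node separately, match the flights to distinct admissible steps $y_f(i)+\varphi(E_f(i))$, where $E_f(i)\in\{-2R,\dots,2R\}^3$. Each flight takes the lanes that realize these passing times.

The next cycle starts after $C+B$ steps.

### B. LaneSync Throughput

Three scales are used for the following reason. Through $\varphi$, time looks locally like $\mathbb Z^3$. A cube of side $s$ holds about $s^3$ flights at full load, and a random excess in it has order $s^{3/2}$. Bounded adjustments can carry order $s^2$ flights across its surface, which is more than enough. For an interval of consecutive steps, the boundary does not grow with the interval.

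**Theorem 1.** *Consider any network as in Section II, with the lanes (2) and with at least $B+\Delta$ ready aircraft initially at each vertiport. Then LaneSync is well defined, satisfies (C1)–(C3), and keeps the network under-saturated for every demand with $\gamma(\lambda)<1$. Each cycle can be planned in expected time polynomial in the network size and the cycle length.*

*Proof.* See Appendix I.

**Remark 1.** The same lanes and the same fleet serve all demands with $\gamma(\lambda)<1$. The bound on the number of lanes is independent of the topology, the base lengths, $\Delta$, $L$, and the distance of the demand from capacity.

### C. Fundamental Limits on Throughput

One might hope that a single well-chosen length per link would suffice. The next theorem rules this out. Both theorems below apply to all policies, including those that know the demand, and to all fleet sizes.

**Theorem 2.** *There is a network with $k=1$ and $\Delta=3$, and a demand $\lambda$ with $\gamma(\lambda)=1$, with the following property. If every link has one lane, of any length, then no policy keeps the network under-saturated at demand $\rho\lambda$ for any $\rho\in(9/10,1]$.*

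*Proof.* See Appendix II.

The lanes (2) become longer as $\Delta$ grows. For prescribed base lengths this is unavoidable, even with no limit on the number of lanes.

**Theorem 3.** *For every odd $\Delta\ge3$, there is a network with $k=1$, unit base lengths, and at most $\Delta$ routes per node, and a demand $\lambda$ with $\gamma(\lambda)=1$, with the following property. If every lane has length at most $1+(\Delta-1)/8$, then for some $\rho<1$ no policy keeps the network under-saturated at demand $\rho\lambda$.*

*Proof.* See Appendix III.

## IV. An Analytical Example

Consider $n\ge2$ routes with their own vertiports, ample vertipads, and conflict-free return routes. Let every two routes cross at a separate node. Number the crossings, let each route visit its crossings in increasing order, and choose the base lengths so that crossing $m$ is reached $m$ steps after takeoff.

With one lane per link, any two simultaneous takeoffs collide. No policy, including VertiSync, can then sustain a common demand above $1/n$ per route. The capacity bound is $1/2$ per route, and by Theorem 1 the lanes (2) sustain every common demand below it. The gain is a factor $n/2$.

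The example also shows that (2) can be far from economical. Here two lanes of lengths $\ell_e$ and $\ell_e+1$ suffice: as in [7], give the even steps at each crossing to one route and the odd steps to the other.

## V. Conclusion

For a fixed separation ratio, a bounded number of flight times per link lets a safe-by-construction policy attain the capacity bound in every network, given enough aircraft and battery range. One flight time does not suffice, and neither does a bounded number of consecutive ones starting at the base length. When vertipads are not a bottleneck, the least number of lanes that always suffices lies between $2$ and $2^{88}$. We have not tried to optimize the upper bound, and we do not know whether two or three lanes are enough.

## Appendix I: Proof of Theorem 1

We use the local lemma in the following form [16]. Suppose finitely many bad events are determined by independent random variables. Suppose each event has probability at most $\pi$ and shares variables with at most $D$ events, itself included, where $D\ge2$. If $e\pi D\le1$, some assignment avoids all the bad events. Resampling finds one in an expected number of resamplings at most the number of events.

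For a function $F$ on $\mathbb Z$ and $d\in\{1,2,3\}$, write $\nabla_dF(t)=F(t)-F(t-M^{d-1})$. Intervals and boxes below consist of integer points.

### A. Choosing the Offsets

**Lemma 1.** *There are offsets $X_f(i)\in[0,2M]^3$ with $X_f(i)-X_f(i-1)\in\{-1,0,1\}^3$ and the following property. At each node $u$, the number $\mu_u(t)$ of flights with target $t$ satisfies*

$$
\mu_u=\omega_u+\sum_{d=1}^3\nabla_dF_{u,d},\qquad 0\le\omega_u\le\beta_u,\qquad |F_{u,d}|\le2^{23},\tag{5}
$$

*for some finitely supported functions $\omega_u$ and $F_{u,d}$.*

*Proof.* **Step 1: random offsets.** For each flight $f$, level $0\le j<J$, and index $q\ge0$, let $b_{f,j,q}$ be an independent uniform vector in $\{0,1\}^3$. Let $\nu_j(i)$ count the odd multiples of $2^j$ in $[1,i]$. Writing $\nu_j(i)=q2^j+h$ with $0\le h<2^j$, define

$$
\xi_{f,j}(i)=(2^j-h)\,b_{f,j,q}+2^j\,b_{f,j,q+1}+h\,b_{f,j,q+2},\qquad X_f(i)=\sum_{j<J}\xi_{f,j}(i).
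$$

These vectors have three properties.

(a) When $\nu_j$ increases by one, $\xi_{f,j}$ changes by $b_{f,j,q+2}-b_{f,j,q}$. This includes the case $h=2^j-1$. Between $i-1$ and $i$, at most one counter increases. Hence $X_f(i)-X_f(i-1)\in\{-1,0,1\}^3$.

(b) We have $\xi_{f,j}(i)\in[0,2^{j+1}]^3$. So for $0\le j\le J$, the partial sum $Y_{f,j}(i)=\sum_{j'<j}\xi_{f,j'}(i)$ lies in $[0,2^{j+1})^3$. Its middle terms add up to a uniform point of $[0,2^j)^3$, independent of its other terms. Since $\varphi$ is injective on $[0,M)^3$, the variable $\varphi(Y_{f,j}(i))$ takes each value with probability at most $8^{-j}$.

(c) Each $b_{f,j,q}$ is used for at most $3\cdot2^j$ values of $\nu_j$. It is therefore used at no more than $6\cdot4^j$ nodes.

We fix the levels in the order $J-1,\dots,0$. Let $\mu_u^j$ be the conditional expectation of $\mu_u$ once the levels $j,\dots,J-1$ are fixed. Put

$$
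\theta_j=2^{18}\,2^{-j/2}\,(6+j/2),\qquad\text{so that}\qquad 1+\sum_{j\ge0}\theta_j<1+25\cdot2^{18}<2^{23}.
$$

We show by downward induction that every $\mu_u^j$ has the form (5), with $|F_{u,d}|\le1+\sum_{j\le j'<J}\theta_{j'}$. The case $j=0$ is the lemma.

**Step 2: the case $j=J$.** Let $w(t)=\min\{1,\max\{0,(t+1)/C\}\}$. Exactly $\lceil n_pw(t)\rceil$ flights of route $p$ have nominal time at most $t$. The number with nominal time $t$ is therefore

$$
\alpha_p(t)=\frac{n_p}{C}\mathbf 1_{[0,C)}(t)+\nabla_1D_p(t),\qquad D_p(t)=\lceil n_pw(t)\rceil-n_pw(t)\in[0,1).
$$

Fix a node $u$, and let $U$ be the uniform distribution on $[0,M^2)$. By (b), for each route $p\ni u$, the law of $y_f(i)-t_f$ at $u$ is a convolution $U*\eta_p$. The probability distribution $\eta_p$ is the same for all flights of $p$. Telescoping gives $(\nabla_1D_p)*U=M^{-2}\nabla_3D_p$. Thus

$$
\mu_u^J=\sum_{p\ni u}\alpha_p*U*\eta_p
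=\sum_{p\ni u}\frac{n_p}{C}\mathbf 1_{[0,C)}*U*\eta_p+\nabla_3\Big(M^{-2}\sum_{p\ni u}D_p*\eta_p\Big).
$$

Call the first sum on the right $\omega_u$. It lies in $[0,\beta_u]$ by (3). The function in parentheses is bounded by $\Delta/M^2\le1$, as required.

**Step 3: the effect of level $j$.** Suppose the levels above $j$ are fixed and the claim holds for $j+1$. For a flight $f$ through $u$, write its target there as

$$
z_f+\varphi(\xi_f)+\varphi(Y_f).
$$

Here $z_f$ is already fixed, $\xi_f$ is the term of level $j$, and $Y_f$ is the sum of the lower levels. Let $\kappa_f$ be the law of $z_f+\varphi(Y_f)$. We move this law by $\xi_f$ one coordinate at a time. Define

$$
G_{f,d}(t)=\sum_{h=0}^{(\xi_f)_d-1}\kappa_f\Big(t-\sum_{d'<d}M^{d'-1}(\xi_f)_{d'}-hM^{d-1}\Big).
$$

Telescoping gives $\kappa_f(t-\varphi(\xi_f))=\kappa_f(t)-\sum_d\nabla_dG_{f,d}(t)$. Summing over $f$ and subtracting the expectation over level $j$, we obtain

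$$
\mu_u^j-\mu_u^{j+1}=-\sum_d\nabla_dZ_{u,d},\qquad Z_{u,d}=\sum_{f}\big(G_{f,d}-\mathbb E\,G_{f,d}\big).
$$

It remains to fix level $j$ so that $|Z_{u,d}(t)|\le\theta_j$ for all $u,d,t$.

**Step 4: concentration.** By (b),

$$
0\le G_{f,d}(t)\le2^{j+1}8^{-j}=2\cdot4^{-j}.
$$

Say that $f$ is *near* $(u,t)$ if $t\in z_f+\varphi([0,2^{j+2})^3)$. Otherwise $G_{f,d}(t)=0$ for every value of $\xi_f$.

Every possible target of a near flight lies in $t+\varphi((-2^{j+2},2^{j+2})^3)$, a set of at most $2^9\,8^j$ steps. Each near flight contributes total mass one to $\mu_u^{j+1}$ on this set. The induction hypothesis gives $\mu_u^{j+1}\le1+6\cdot2^{23}<2^{26}$. Hence at most $2^{35}8^j$ flights are near $(u,t)$.

Routes are simple, so the terms of $Z_{u,d}(t)$ belong to distinct flights and are independent. Hoeffding's inequality gives

$$
\mathbb P\big(|Z_{u,d}(t)|>\theta_j\big)\le2\exp\Big(-\frac{2\theta_j^2}{2^{35}8^j\cdot4\cdot16^{-j}}\Big)=2e^{-(6+j/2)^2}\le2e^{-36-6j}.
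$$

**Step 5: the local lemma.** Take the events $|Z_{u,d}(t)|>\theta_j$ as the bad events, omitting those with no near flight. Finitely many remain. Each depends on at most $3\cdot2^{35}8^j$ vectors $b_{f,j,q}$.

By (c), each vector is used at no more than $6\cdot4^j$ nodes. At each of them its flight is near at most $64\cdot8^j$ steps, and there are three directions $d$. So each event shares variables with at most

$$
3\cdot2^{35}8^j\cdot6\cdot4^j\cdot64\cdot8^j\cdot3<2^{47+8j}
$$

events. Since $2^{48}<e^{35}$ and $2^8<e^6$, we have $e\cdot2e^{-36-6j}\cdot2^{47+8j}<1$. The local lemma supplies the required values for level $j$, which completes the induction. ∎

### B. Resolving the Conflicts

The next lemma adapts Laczkovich's cube argument [12] to admissible steps.

**Lemma 2.** *If (5) holds at $u$, then the matching in step 4 of Definition 1 exists at $u$.*

*Proof.* For a set $S$ of target steps, let $S^+=S+\varphi([-2R,2R]^3)$. By Hall's theorem, it suffices to show that $S^+$ contains at least $\sum_{t\in S}\mu_u(t)$ admissible steps.

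Choose a multiple $H$ of $R$ so large that reduction modulo $H$ is injective on an interval containing $S^+$ and all the supports in (5). Regard these sets and functions as living on $\mathbb Z_H$, and pull them back along $\varphi:\mathbb Z_H^3\to\mathbb Z_H$. All counts are multiplied by $H^2$, and $\nabla_d$ becomes the difference operator in coordinate $d$.

Partition $\mathbb Z_H^3$ into cubes of side $R$. Along the first coordinate $\varphi$ runs through consecutive values, and $k$ divides $R$. Each cube therefore has exactly $\beta_uR^3$ admissible points.

Let $V$ be the union of the cubes that meet $\varphi^{-1}(S)$. Let $h$ be the number of cubes outside $V$ that share a face with $V$. When (5) is summed over $V$, the difference terms cancel except on at most $6hR^2$ boundary edges. Since $\beta_uR\ge2^{26}$,

$$
H^2\sum_{t\in S}\mu_u(t)\le\beta_u|V|+6hR^2\,2^{23}\le\beta_u\big(|V|+hR^3\big).
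$$

The right side counts the admissible points of $V$ and the $h$ neighboring cubes. Each of these points is within $2R$, in every coordinate, of a point of $\varphi^{-1}(S)$. It therefore lies in $\varphi^{-1}(S^+)$. Dividing by $H^2$ gives Hall's condition. ∎

### C. Feasibility of a Cycle

By (4), the scheduled time of flight $f$ on the link $e$ from its node $i-1$ to its node $i$ is $\ell_e+\varphi(a)$, where

$$
a=(r,r,r)+X_f(i)-X_f(i-1)+E_f(i)-E_f(i-1).
$$

Since $r=4R+1$, we have $a\in[0,2r]^3$. The required lane is thus among those in (2).

Flight $f$ takes off after $t_f$, and its aircraft is ready again by $t_f+B<C+B$. Different cycles therefore do not overlap. The matchings give (C1), and admissibility gives (C2).

For (C3), fix a vertiport. Since $n$ is balanced, the cycle has the same number $n^*$ of departures and arrivals there, and $n^*\le C$ by (3). By step $t$, at most $n^*w(t)+\Delta$ aircraft have left, and at least $n^*w(t-B)$ have arrived and become ready. The difference is at most $B+\Delta$, so the initial stock suffices. The stock is restored by the end of the cycle.

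Planning a cycle requires a linear program, a circulation rounding, $J$ runs of resampling, and one bipartite matching per node. The laws $\kappa_f$ are supported on $O(M^3)$ steps and are computed by convolution. This gives the stated expected running time.

### D. Under-Saturation

Let $\gamma(\lambda)<1$. Let $\Theta_m$ be the length of cycle $m$, and put $B_0=B+k\Delta$. If $A$ is the vector of arrivals during cycle $m$, then $\Theta_{m+1}=\lceil\gamma(A)\rceil+B_0$. Thus $(\Theta_m)$ is a Markov chain. With $\mathbf e_p$ denoting a unit vector, the properties of $\gamma$ give

$$
\gamma(A)\le\Theta_m\gamma(\lambda)+\sum_p\gamma(\mathbf e_p)\,|A_p-\Theta_m\lambda_p|.
$$

Given $\Theta_m$, the last sum has $L^2$ norm $O(\sqrt{\Theta_m})$. Hence, for some $\delta>0$ and $c<\infty$,

$$
\mathbb E[\Theta_{m+1}^2\mid\Theta_m]\le(1-\delta)\Theta_m^2+c .
$$

By the Foster–Lyapunov comparison theorem [17, Ch. 14], the expected sum of $\Theta_m^2$ until the next visit to a fixed finite set is finite from every state. Since every $\lambda_p<1$, the chain jumps from that set to $B_0$ with probability bounded below. So the expected sum of $\Theta_m^2$ until the next visit to $B_0$ is also finite.

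A cycle has length $B_0$ exactly when it starts with empty queues, and the queue process regenerates at such times. During cycle $m$ we have $Q_p(t)\le2\Theta_m$. The expected sum of $Q_p(t)$ over one regeneration period is therefore finite, as is the expected sum before the first regeneration. Decomposing according to the last regeneration at or before $t$ bounds $\mathbb E\,Q_p(t)$ by the total of these two quantities, uniformly in $t$. ∎

**Remark 2.** The two lemmas also apply to wavelength conversion. Let $W=8^J$ with $J\ge1$, and take any family of simple paths with at most $W$ through each node. Work in $\mathbb Z_W$ with $M=2^J$, $k=1$, and targets $\varphi(X_f(i))$. In Step 2, $\mu_u^J$ is now a constant at most $1$. The rest is unchanged, with the functions pulled back to $\mathbb Z_H^3$ for a common multiple $H$ of $W$ and $R$. The paths through each node thus receive distinct labels in $\mathbb Z_W$, and consecutive labels of a path differ by one of at most $2^{88}$ fixed residues. Reading nodes as fibers, converters of bounded degree support the full load $W$ on every topology, for these values of $W$.

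## Appendix II: Proof of Theorem 2

Both lower bounds start from a family of paths with rates $\lambda_p$ whose largest node load is $1$. We complete such a family to a network as follows. Give each path its own origin and destination vertiports, each with $k_\tau$ vertipads, attached by new links. Add a direct return route for each path, and direct routes that join the origins in a cycle. The added routes have no demand.

In this network $k=1$, each vertiport node lies on at most two routes, and $\gamma(\lambda)=1$. Below we disregard empty flights, and call a node *idle* at a step if no passenger flight passes it. If $\rho\lambda$ is under-saturated, route $p$ has $\rho\lambda_pn+O(1)$ passenger flights in the first $n$ steps, in expectation.

For Theorem 2, take the nodes $1,2,3,4,a,b,c,d$ and the paths

$$
\begin{aligned}
p_1&=(a,d,b,1,2,3), & p_2&=(4,a,c,b,1), & p_3&=(2,3,4,a,c,d,b),\\
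p_4&=(1,2), & p_5&=(3,4), & p_6&=(c,d).
\end{aligned}
$$

Paths with the same two consecutive nodes share the link between them. Each node lies on exactly three paths, and each path gets rate $1/3$. Fix arbitrary link lengths, and let $\ell^*$ be the length of $(b,1,2,3,4,a)$.

Suppose a flight of $p_2$ passes $c$ at step $s$. Consider the following three node–step pairs, and suppose that none is idle.

1. *Node $2$ at step $s+\ell_{cb}+\ell_{b1}+\ell_{12}$.* A flight of $p_1$ or $p_4$ here would have met the given flight at node $1$. So this flight belongs to $p_3$, and it reaches $b$ at step
$$
s+\ell_{cb}+\ell^*+\ell_{ac}+\ell_{cd}+\ell_{db}.
$$
2. *Node $d$ at step $s+\ell_{cd}$.* A flight of $p_3$ or $p_6$ here would have met the given flight at $c$. So this flight belongs to $p_1$.
3. *Node $4$ at step $s+\ell_{cd}+\ell_{db}+\ell^*-\ell_{4a}$.* A flight of $p_3$ or $p_5$ here would have met the flight in item 2 at node $3$. So this flight belongs to $p_2$, and it reaches $b$ at step
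$$
s+\ell_{cd}+\ell_{db}+\ell^*+\ell_{ac}+\ell_{cb}.
$$

The two displayed steps are equal for all link lengths, which violates (C1). Hence one of the three pairs is idle.

Each pair is at a fixed offset from $s$, so an idle pair accounts for at most one flight of $p_2$. At an under-saturated demand $\rho\lambda$, each node has $(1-\rho)n+O(1)$ idle steps among the first $n$, in expectation. Therefore $\rho/3\le3(1-\rho)$, that is, $\rho\le9/10$. ∎

## Appendix III: Proof of Theorem 3

Write $\Delta=2m+1$ and $g=\lfloor m/4\rfloor$, so that all lane lengths lie in $[1,1+g]$. Let $W=(4^m+4)(m+1)$, and choose an integer $q$ with

$$
2^q>(4q+2+m)W+1.\tag{6}
$$

**The network.** The *main* routes are a set $\mathcal T$ of $2m$ *thin* routes, routes $y_0,\dots,y_q$, and routes $y'_0,\dots,y'_{q-1}$. The routes $y_i$ and $y_i'$ each have rate $2^{i-q-1}$. The thin routes share the total rate $2^{-q-1}$ equally.

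Let $S$ and $S'$ be disjoint sets of main routes with equal total rate. A *comparator* for $(S,S')$ is a link between two new nodes $u$ and $u'$. The routes in $S$ pass $u$, and those in $S'$ pass $u'$. One auxiliary route flies the link from $u$ to $u'$, at the rate that brings both node loads to $1$. We install comparators for

- $(S,\mathcal T\setminus S)$, for every $S\subset\mathcal T$ with $|S|=m$;
- $(\mathcal T,\{y_0\})$;
- $(\{y_i\},\{y'_i\})$ and $(\{y_i,y'_i\},\{y_{i+1}\})$, for $0\le i<q$.

Each main route visits its nodes in any order. Complete the network as in Appendix II, with unit base lengths. Every node lies on at most $2m+1$ routes. A main route has at most $4^m+4$ links, so its flights last at most $W$ steps.

**A saturated schedule.** Suppose that for every $\rho<1$ some policy keeps $\rho\lambda$ under-saturated. Shift its schedule of passenger flights by a uniform time in $[0,n]$. Take weak limits along subsequences, first as $n\to\infty$ and then as $\rho\to1$. These limits exist because only finitely many trajectories can start at each step.

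The result is a stationary random schedule on $\mathbb Z$ that satisfies (C1) and has rates exactly $\lambda$. Almost surely, no comparator node is ever idle. By stationarity, there are infinitely many thin takeoffs with positive probability. Fix a realization with both properties.

**The comparator inequality.** Let $n(S,I)$ count the takeoffs on routes of $S$ during an interval $I=[s,t]$, and let $I^+=[s-W,t+W]$. Every comparator $(S,S')$ satisfies

$$
n(S',I^+)\ge n(S,I)-g.\tag{7}
$$

Indeed, the flights counted by $n(S,I)$ pass $u$ during $I'=[s,t+W]$. At most $|I'|-n(S,I)$ auxiliary flights therefore pass $u$ during $I'$. No other auxiliary flight can pass $u'$ during $[s+1+g,\,t+W+1]$. This interval has $|I'|-g$ steps, and $u'$ is never idle. So at least $n(S,I)-g$ of these steps are used by flights of $S'$. Those flights took off during $I^+$, which proves (7).

**Thin takeoffs come in small clusters.** Suppose $n(\mathcal T,I)\ge3g+1$. By (7), route $y_0$ has at least $2g+1$ takeoffs in $I^+$.

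Now suppose $y_i$ has at least $2g+2^i$ takeoffs in an interval $K$. By (7), $y_i'$ has at least $g+2^i$ takeoffs in $K^+$, so the two routes together have at least $3g+2^{i+1}$ there. By (7) again, $y_{i+1}$ has at least $2g+2^{i+1}$ takeoffs in $K^{++}$.

Route $y_q$ has at most one takeoff per step, so induction gives $2^q\le|I|+(4q+2)W$. By (6),

$$
|I|>mW+1\ge3gW+1 .
$$

Split the thin takeoffs into *clusters* at every gap longer than $W$. Any $3g+1$ consecutive takeoffs in one cluster would fit in an interval of at most $3gW+1$ steps. Hence every cluster has at most $3g$ takeoffs. For $g=0$ this is already a contradiction.

**The contradiction for $g\ge1$.** Collect consecutive clusters until their total size first exceeds $g$. The total is then at most $4g\le m$, so all these takeoffs belong to some set $S$ of $m$ thin routes. Let $I$ be the smallest interval that contains them. Then $I^+$ contains no other thin takeoff. Thus $n(S,I)\ge g+1$ and $n(\mathcal T\setminus S,I^+)=0$, which contradicts (7). ∎
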